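\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathcal C}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\tC}{\widetilde{\mathcal C}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Estimation of Banded Covariance Operators\\ at High Signal-to-Noise Ratio}
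\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples of a Gaussian process with banded covariance operator $\CC$ are needed to estimate $\CC+\gamma I$ with small multiplicative error. This error controls learned Tikhonov regularizers and Kalman gains at noise variance $\gamma$. For kernels of finite range we find the minimax rate up to constants, under a logarithmic condition on the sample size. At signal-to-noise ratio $s=\|\CC\|/\gamma$, each local degree of freedom costs $\sqrt s$ samples in physical dimension $d=1$, $s/\log s$ samples for $d=2$, and $s$ samples for $d\ge3$. These are the orders of a Bessel capacity, which takes over the role that the volume of the band plays in operator norm. For kernels with polynomial decay of order $\alpha$ we find the rate up to logarithms, for every $\alpha$ if $d\le 4$. It has a regime with the new exponent $\alpha/(2\alpha+d-2)$. Finally, when $d\geq 3$ every taper can be polynomially suboptimal. The optimal estimators use the spurious long-range sample correlations that tapering discards.
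\end{abstract}

\section{Introduction}

Covariance operators are often estimated in order to be used as priors. In an inverse problem or a Kalman update, the estimate is combined with observations of noise variance $\gamma$, and the result depends on the prior variances of all directions down to level $\gamma$. An error that is small compared with $\|\CC\|$ can still be much larger than $\gamma$. A covariance operator on a function space is compact, so no assumption of good conditioning can remove this difficulty. We therefore ask for an estimator $\tC$ such that
\begin{equation}\label{eq:goal}
(1-\varepsilon)(\CC+\gamma I)\preceq \tC+\gamma I\preceq(1+\varepsilon)(\CC+\gamma I),
\end{equation}
and we study the sample size that this requires as a function of the signal-to-noise ratio $s=\|\CC\|/\gamma$.

Our starting point is the work of Al-Ghattas, Chen, Sanz-Alonso and Waniorek \cite{source}. Motivated by data-driven regularizers and by weather prediction, they proved that tapering is minimax optimal in operator norm for banded covariance operators. This solves \eqref{eq:goal} when $s\asymp1$. There is a practical reason to expect a different answer for large $s$. Geophysical fields approximately satisfy balance relations, which are directions of very small variance, and tapering is known to damage them \cite{lorenc,kepert}.

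The answer is governed by potential theory. Suppose that a domain in $\mathbb R^d$ consists of $r$ cells, that only neighboring cells are correlated, and that each cell carries $h$ degrees of freedom above the noise. We show that the optimal error in \eqref{eq:goal} from $N$ samples has order
\[
1\wedge\sqrt{\frac{h\,(r\wedge\cp(s))+\log r}{N}},\qquad
\cp(s)\asymp\begin{cases}\sqrt s,&d=1,\\ s/\log s,&d=2,\\ s,&d\ge3.\end{cases}
\]
The function $\cp(s)$ is a Bessel capacity. It is also the order of the number of sites that a random walk visits in $s$ steps \cite{de}.

\subsection{Related work}

\subsubsection{Covariance estimation: Operator norm}
Banded covariance matrices were studied in \cite{bl}, and their minimax rate was found in \cite{czz}. The paper \cite{source} treats operators on $L^2([0,1]^d)$ whose kernel has tail mass $m^{-\alpha}\|\CC\|$ beyond $m$ lengthscales. It shows that a tapering estimator satisfies
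\begin{equation}\label{eq:source}
\frac{\E\|\tC-\CC\|}{\|\CC\|}\lesssim N^{-\frac{\alpha}{2\alpha+d}}+\sqrt{\frac{\log r(\CC)}N},\qquad r(\CC)=\frac{\Tr\CC}{\|\CC\|},
\end{equation}
for $N>\log r(\CC)$, and it gives a matching lower bound. Anisotropic decay on lattices is treated in \cite{scq}. Passing from \eqref{eq:source} to \eqref{eq:goal} costs a factor $s$, which leads to the requirement $N\gtrsim s^{2+d/\alpha}+s^2\log r(\CC)$.

\subsubsection{Covariance estimation: Ill-conditioned setting}
By \cite{kl}, the sample covariance achieves \eqref{eq:goal} with $N\asymp hr/\varepsilon^2$, which is linear in the size of the domain. The paper \cite{cs} estimates ill-conditioned precision matrices of Gaussian processes from polylogarithmically many samples. Its structural assumption is on the precision, and its error is measured relative to the largest eigenvalue. For covariance matrices with prescribed zeros, iterated generalized least squares and its efficiency in fixed dimension go back to Anderson \cite{anderson}; see \cite{cdr,zur} for maximum likelihood. We are not aware of earlier minimax rates for \eqref{eq:goal} over banded classes when $s$ is large.

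\subsubsection{Other related topics}
Generalization bounds for learned Tikhonov regularizers appear in \cite{alberti}. Localized ensemble Kalman updates are analyzed in \cite{as}, and localized filters for weakly coupled dynamics in \cite{csw}. These are upper bounds for particular methods. Our concern is the optimal dependence on the noise level among all methods.

\subsection{Main contributions and outline}
\begin{itemize}
\item Section \ref{sec:finite} treats kernels of finite range. Theorems \ref{thm:upper} and \ref{thm:lower} give upper and lower bounds that match up to constants in every physical dimension. Proposition \ref{prop:tik} shows that the capacity is also the price of learning a regularizer, by any method.
\item Section \ref{sec:poly} treats polynomial decay. Theorems \ref{thm:upperpoly} and \ref{thm:lowerpoly} match up to logarithms. They show that the capacity of the band replaces its volume in the bias-variance trade-off of \cite{source}.
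\item Section \ref{sec:taper} proves that tapering is suboptimal for $d\ge3$. For $d=3$ and bounded $h$, every taper needs order $s^{3/2}$ samples, whereas the optimal dependence on $s$ is linear.
\item Section \ref{sec:concl} lists what remains open.
\end{itemize}

\subsection{Notions of dimension}
\begin{itemize}
\item \emph{Physical dimension.} The process is defined on $D=[0,1]^d$, and $d$ is fixed.
\item \emph{Number of cells.} We divide $D$ into $r=q^d\ge2$ equal cubes, called cells and indexed by $\Lambda=\{1,\dots,q\}^d$. The side $1/q$ is the correlation lengthscale.
\item \emph{Local dimension.} The number of degrees of freedom of a covariance operator $T$ at noise level $\gamma$ is $\df(T)=\Tr\,T(T+\gamma I)^{-1}$. The integer $h\ge3$ bounds this number on each cell. The data on a cell may be infinite-dimensional, and their leading directions are unknown.
\end{itemize}

\subsection{Notation}
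Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\alpha$. For positive operators, $S\lesssim T$ means $S\preceq cT$. Scalars stand for multiples of the identity. For positive invertible $S$ let $\|E\|_S=\|S^{-1/2}ES^{-1/2}\|$. For a random operator let $\|X\|_{L^t}=(\E\|X\|^t)^{1/t}$.

We write $|\cdot|$ for the maximum norm, and $\dist(x,y)=|i-j|$ if $x,y$ lie in cells $i,j$. A function on $\Z^d$ acts on $H=L^2(D)$ by cellwise multiplication. For $A\subset\Z^d$ we set $H_A=\one_AH$ and $\CC_A=\one_A\CC\one_A$. An operator $T$ is \emph{local} if $\one_iT\one_j=0$ whenever $|i-j|>1$. The sample covariance is $\hC=\frac1N\sum_n u_nu_n^*$.

\section{Estimating finite-range covariance operators}\label{sec:finite}

\subsection{Upper bound}
By scaling we may assume that $\|\CC\|\le1$. Fix $s\ge2$ and put
\[
\gamma=1/s,\qquad \Sigma=\CC+\gamma I .
\]
Then \eqref{eq:goal} says that $\|\tC-\CC\|_\Sigma\le\varepsilon$. The zero estimator has loss at most one.

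\begin{assumption}\label{ass}
The data $u_1,\dots,u_N$ are independent centered Gaussian elements of $H$. Their covariance operator $\CC$ and its kernel $k$ satisfy:
\begin{enumerate}
\item[(i)] $\|\CC\|\le1$, and $\df(\CC_{\{i\}})\le h$ for all $i\in\Lambda$;
\item[(ii)] $\displaystyle\sup_{x\in D}\int_{\dist(x,y)>m}|k(x,y)|\,dy\le\nu_m$ for all $m\ge1$.
\end{enumerate}
\end{assumption}

Let $\F_\alpha$ be the class defined by $\nu_m=m^{-\alpha}$, and let $\F_\infty$ be the class of local operators, defined by $\nu_m=0$. The minimax risk is
\[
\RR_\alpha=\inf_{\tC}\sup_{\CC\in\F_\alpha}\E\|\tC-\CC\|_\Sigma .
\]

\begin{remark}
Condition (ii) is the bandedness condition of \cite{source}, written in terms of cells. That paper takes $r\asymp r(\CC)$ and assumes $\sup_xk(x,x)\lesssim\Tr\CC$, which gives $h\lesssim s$. Smoothness lowers $h$: if the $j$-th eigenvalue on each cell is $O(j^{-\beta})$ with $\beta>1$, then $h$ has order at most $s^{1/\beta}$. A lattice field with boundedly many variables per site has $h\asymp1$.
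\end{remark}

\begin{definition}
For $m\ge1$ let
\[
\cp(m,s)=\begin{cases}m+\sqrt s,&d=1,\\ m^2+s/\log(e+s/m^2),&d=2,\\ m^d+s\,m^{d-2},&d\ge3,\end{cases}
\qquad \cp(s)=\cp(1,s).
\]
\end{definition}

This is the order of the infimum of $\int\phi^2+s\int\|\nabla\phi\|^2$ over functions equal to one on $[-m,m]^d$. It is unrelated to the expected supremum that is called capacity in \cite{source}.

We first define the estimator on a box with sides of $O(\sqrt s)$ cells. Let $J=\lceil\log_2s\rceil$ and $\gamma_j=2^{-j}\vee\gamma$, and split the data into $J+2$ batches. The first batch gives a sample covariance on each cell. Let $P$ project onto the span of all their eigenvectors with eigenvalue above $2\gamma$. Let $\hC^{(0)},\dots,\hC^{(J)}$ be the sample covariances of the other batches. Starting from $S_0=I$, compute
\begin{equation}\label{eq:gls}
\tC_j=\operatorname*{argmin}_{\Delta\ \mathrm{local}}\big\|S_j^{-1/2}(\hC^{(j)}-\Delta)S_j^{-1/2}\big\|_{\HS},\qquad S_{j+1}=P\tC_jP+\gamma_{j+1}I .
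\end{equation}
The outputs $\tC_J$ from the different boxes are glued with a partition of unity.

\begin{theorem}\label{thm:upper}
There is $c_0=c_0(d)$ such that, if $N\ge c_0\log^4(hs)\log r$, then
\[
\RR_\infty\lesssim 1\wedge\sqrt{\frac{h\,(r\wedge\cp(s))+\log r}{N}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:A}. Each step of \eqref{eq:gls} is a generalized least squares step as in \cite{anderson}, and the successive halving of $\gamma_j$ is borrowed from spectral sparsification \cite{klmms}. Entries of $\hC^{(j)}$ outside the band have mean zero but are correlated with the errors inside it, so they act as control variates.

The main step is Proposition \ref{prop:var}, which bounds the matrix variance of \eqref{eq:gls} by $h\cp(s)$ for \emph{every} local weight of condition number $s$. By the Gauss--Markov theorem, it is enough to exhibit one unbiased linear estimator with this variance on one side. The competitor may be very poor on the other side, because the symmetry of least squares transfers the bound. We build it from capacitary cutoffs and a splitting into boxes and interfaces, as in substructuring methods for elliptic equations \cite{tw}.

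\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For all $N,r,s,h$,
\[
\RR_\infty\gtrsim 1\wedge\sqrt{\frac{h\,(r\wedge\cp(s))+\log r}{N}} .
\]
\end{theorem}

The next proposition gives the main term and will be used again in Section \ref{sec:poly}. As in \cite{source}, we embed matrices as piecewise constant kernels and apply Assouad's method. The new ingredient is the base covariance, which is a graph Laplacian. It describes a field with an approximate conservation law.

\begin{proposition}\label{prop:lower}
Let $m\ge1$ be an integer. If $\alpha=\infty$, take $m=1$ and $m^{-\alpha}=1$. For a small constant $c>0$ put
\[
\epsilon=c\Big(1\wedge sm^{-\alpha}\wedge\sqrt{h\,(r\wedge\cp(m,s))/N}\Big).
\]
Then $\RR_\alpha\gtrsim\epsilon$.
\end{proposition}

\begin{proof}
\textbf{Construction.} Let $e_i$ be the normalized indicator of one half of cell $i$. Divide the other half into $h-1$ parts of equal volume, with normalized indicators $f_{ia}$. Identify the span of the $e_i$ with $\mathbb R^\Lambda$. Let $\LL$ be the nearest-neighbor graph Laplacian of $\Lambda$ divided by $16d$, so that $\|\LL\|\le1/4$. Let $\mathsf B$ average over cubes of radius $m$, after extending a function from $\Lambda$ to $\Z^d$ by even reflection.

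Both operators are diagonal in the basis $\prod_l\cos(\xi_l(i_l-\frac12))$, where $\xi\in\frac\pi q\{0,\dots,q-1\}^d$. The eigenvalues of $\LL$ have order $|\xi|^2$. The matrix $\mathsf B$ is symmetric and stochastic, has range $m$, and has entries $\lesssim m^{-d}+r^{-1}$.

For signs $\theta=(\theta_{ia})$ define $J_\theta f_{ia}=(h-1)^{-1/2}\theta_{ia}e_i$, so that $J_\theta J_\theta^*=I$. On the span of the $e_i$ and $f_{ia}$ let
\[
\CC_\theta=\begin{pmatrix}\LL+\gamma&\epsilon\gamma\,\mathsf BJ_\theta\\ \epsilon\gamma\, J_\theta^*\mathsf B&\gamma\end{pmatrix},
\]
and extend by zero. Let $\CC_0$ be the block-diagonal part. Since $\epsilon\le1/2$, we have $\frac12\CC_0\preceq\CC_\theta\preceq\frac32\CC_0$ and $\|\CC_\theta\|\le1$. The rank on each cell is $h$. The kernel of $\CC_\theta-\CC_0$ equals $\pm2r\epsilon\gamma\mathsf B_{ji}$ between the supports of $e_j$ and $f_{ia}$. It therefore has range $m$ and absolute row integrals $\epsilon\gamma\le m^{-\alpha}$. Hence $\CC_\theta\in\F_\alpha$.

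\textbf{Information.} If $\theta,\theta'$ differ only at $(i,a)$, the Kullback--Leibler divergence between the laws of the data is at most a constant times
\[
N\big\|\CC_0^{-1/2}(\CC_\theta-\CC_{\theta'})\CC_0^{-1/2}\big\|_\HS^2\lesssim\frac{N\epsilon^2}{h}\,g_i,\qquad g_i=\big(\mathsf B(1+s\LL)^{-1}\mathsf B\big)_{ii}.
\]
We claim that $\sum_ig_i\lesssim1+r/\cp(m,s)$. If $m^2\ge s$, this follows from $\Tr\mathsf B^2\lesssim1+r/m^d$. Otherwise we sum over frequencies. The frequency zero contributes one. Those with $|\xi|>1/m$ contribute $\lesssim(m^2/s)\Tr\mathsf B^2\lesssim1+rm^{2-d}/s$. There are $O(r\tau^d)$ frequencies with $0<|\xi|\le\tau$, so the remaining ones contribute
\[
\lesssim\frac rs\sum_{\tau}\tau^{d-2}\asymp\frac r{\cp(m,s)},\qquad \tau=2^ks^{-1/2}\le 2/m,\quad k\geq0 .
\]
This proves the claim. For small $c$, the divergence is then at most one for at least half of the indices $i$. By Assouad's lemma \cite[Section 2.7]{tsybakov}, applied to those indices, every estimator of a uniformly random $\theta$ gets a constant fraction of the signs wrong in expectation.

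\textbf{Loss.} Let $v=r^{-1/2}\sum_ie_i$ and $w_\theta=J_\theta^*v$. The unit vector $w_\theta$ has coordinates $\theta_{ia}/\sqrt{r(h-1)}$. Thus every estimator $\widetilde w$ satisfies
\begin{equation}\label{eq:w}
\max_\theta\E_\theta\|\widetilde w-w_\theta\|\gtrsim1 .
\end{equation}
Since $\LL v=0$ and $\mathsf Bv=v$,
\begin{equation}\label{eq:plane}
\CC_\theta v=\gamma(v+\epsilon w_\theta),\qquad \CC_\theta w_\theta=\gamma(\epsilon v+w_\theta).
\end{equation}
Let $Q$ project onto the span of the $f_{ia}$. The quadratic form of $\Sigma$ equals $2\gamma$ at $v$ and at every unit vector in this span. Hence $\|\tC-\CC_\theta\|_\Sigma\ge\|Q\tC v-\epsilon\gamma w_\theta\|/(2\gamma)$, and \eqref{eq:w} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Proposition \ref{prop:lower} with $m=1$ gives the main term. For the other term we use Case 1 of the banded lower bound in \cite{source}. It gives a family of cellwise constant, cell-diagonal kernels whose relative operator-norm risk is $\gtrsim\sqrt{\log r/N}$ for $N>\log r$. Scaled to norm one, these lie in $\F_\infty$, and $\|E\|_\Sigma\ge\|E\|/2$. Smaller $N$ are covered because the minimax risk is nonincreasing in $N$.
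\end{proof}

\begin{remark}
If $h\lesssim s$, the operators $\CC_\theta$ satisfy $r(\CC_\theta)\asymp r$ and $\sup_xk(x,x)\lesssim\Tr\CC_\theta$. So under the assumptions of \cite{source}, with finite range and no smoothness, the term $h\cp(s)$ is exactly of order $s^{3/2}$, $s^2/\log s$ and $s^2$ for $d=1$, $d=2$ and $d\ge3$. Also, once $\cp(s)\ge r$, no estimator improves on the rate $\sqrt{hr/N}$ of the sample covariance for $N\ge hr$.
\end{remark}

\subsection{Noise level, capacity, and learned regularizers}
Consider an observation $y=\mathsf Gu+\sqrt\gamma\,\xi$, where $u$ is a new draw of the process, $\|\mathsf G\|\le1$, and $\xi$ is white noise. The reconstruction $Ky$ has error covariance
\[
\mathsf P(K)=(I-K\mathsf G)\CC(I-K\mathsf G)^*+\gamma KK^* .
\]
It is minimized by the Kalman gain $K_\CC=\CC\mathsf G^*(\mathsf G\CC\mathsf G^*+\gamma)^{-1}$, which is also the optimal Tikhonov reconstruction.

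\begin{proposition}\label{prop:tik}
(a) If $\tC$ is self-adjoint and $\|\tC-\CC\|_\Sigma\le\varepsilon\le1/2$, then for every $\mathsf G$ as above,
\[
\mathsf P(K_{\tC})-\mathsf P(K_\CC)\preceq8\varepsilon^2\big(\mathsf P(K_\CC)+\gamma\big).
\]
(b) Let $\mathsf G=I$, so that $\mathsf P(K_\CC)\preceq\gamma$. With $\epsilon$ as in Proposition \ref{prop:lower}, every operator $\widetilde K$ learned from the data satisfies
\[
\sup_{\CC\in\F_\alpha}\E\|\mathsf P(\widetilde K)-\mathsf P(K_\CC)\|\gtrsim\gamma\epsilon^2 .
\]
\end{proposition}

\begin{proof}
Write $K=K_\CC$ and $M=\mathsf G\CC\mathsf G^*+\gamma$. Completing the square gives $\mathsf P(\widetilde K)-\mathsf P(K)=(\widetilde K-K)M(\widetilde K-K)^*$.

(a) Since $\mathsf G\Sigma\mathsf G^*\preceq M$, we have $\widetilde M:=\mathsf G\tC\mathsf G^*+\gamma\succeq M/2$. Moreover $K_{\tC}-K=(I-K\mathsf G)(\tC-\CC)\mathsf G^*\widetilde M^{-1}$. The excess covariance is therefore at most $4\varepsilon^2(I-K\mathsf G)\Sigma(I-K\mathsf G)^*$. Now use $(I-K\mathsf G)(I-K\mathsf G)^*\preceq2+2KK^*$.

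(b) Here $K=I-\gamma\Sigma^{-1}$. For $\CC=\CC_\theta$, \eqref{eq:plane} gives $QKv=\epsilon w_\theta/(4-\epsilon^2)$. The excess variance in direction $v$ is at least $\gamma\|Q\widetilde K^*v-QKv\|^2$, and \eqref{eq:w} applies.
\end{proof}

Thus a single estimate serves all forward maps, and the term $h\cp(s)$ is unavoidable even for denoising.

\section{Estimating covariance operators with polynomial decay}\label{sec:poly}

\subsection{Upper bound}
The rate in \cite{source} balances the tail $m^{-\alpha}$ against $\sqrt{m^d/N}$. Its counterpart at signal-to-noise ratio $s$ is
\[
\varepsilon_*=\max_{m\in\mathbb N}\Big\{sm^{-\alpha}\wedge\sqrt{h\cp(m,s)/N}\Big\}.
\]

\begin{theorem}\label{thm:upperpoly}
Let $0<\alpha\le2$ or $d/2<\alpha<\infty$; for $d\le4$ this allows every $\alpha>0$. Then
\[
\RR_\alpha\lesssim1\wedge\sqrt{hr/N}\wedge\varepsilon_*\log^3(rsN).
\]
\end{theorem}

The proof is in Appendix \ref{app:B}. The difficulty is that distant correlations no longer have mean zero, and least squares could amplify the resulting bias. We use explicit control variates with stable bias. Their variance is small on one side only, so we combine the estimator with its adjoint along a decreasing chain of subspaces.

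\subsection{Lower bound}

\begin{theorem}\label{thm:lowerpoly}
For every $\alpha>0$ and $d\geq 1$, we have $\RR_\alpha\gtrsim1\wedge\sqrt{hr/N}\wedge\varepsilon_*$.
\end{theorem}

\begin{proof}
Maximize over $m$ in Proposition \ref{prop:lower}.
\end{proof}

\subsection{Kernel decay, physical dimension, and rate}
Within the range of Theorem \ref{thm:upperpoly}, the sample size needed for a fixed small error is, up to logarithms, $h\,(r\wedge\cp(s^{1/\alpha},s))$. For $\alpha\le2$ the capacity has the order $s^{d/\alpha}$ of a volume. For $\alpha>2$ and $d\ge3$ it has order $s^{1+(d-2)/\alpha}$. In the latter case, whenever $\varepsilon_*\le1$,
\[
\varepsilon_*\asymp s\Big(\frac h{sN}\Big)^{\frac\alpha{2\alpha+d-2}}+s\Big(\frac h{s^2N}\Big)^{\frac\alpha{2\alpha+d}} .
\]
The first term dominates for $hs^{1+(d-2)/\alpha}\lesssim N\lesssim hs^{\alpha+d/2-2}$. In this range the error decays with the nonparametric exponent of dimension $d-2$. The exponent in \eqref{eq:source} returns only when the optimal bandwidth exceeds $\sqrt s$ cells.

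\section{Comparison with tapering}\label{sec:taper}

For a bounded measurable function $f$ on $D\times D$, let $\hC_f$ be the operator whose kernel is $f$ times the sample covariance kernel. The taper $f$ is deterministic but otherwise arbitrary, and it may depend on $N,r,s$.

\begin{theorem}
Let $d\ge3$ and $h=3$. Put $\tau_3=s^{3/2}$, $\tau_4=s^2/\log s$, and $\tau_d=s^2$ for $d\ge5$. If $r\ge\tau_d$, then
\[
\inf_f\sup_{\CC\in\F_\infty}\E\|\hC_f-\CC\|_\Sigma\gtrsim1\wedge\sqrt{\tau_d/N}.
\]
\end{theorem}

By contrast, Theorem \ref{thm:upper} gives the rate $\sqrt{(s+\log r)/N}$. The example below contains a field together with its Laplacian, a discrete version of the balance between streamfunction and vorticity.

\begin{proof}
Divide cell $i$ into three equal parts with normalized indicators $e_i,f_i,f'_i$, and consider processes $u=\sum_i(x_ie_i+y_if_i+y_i'f_i')$. Let $M_{ij}$ be the mean of $f$ over the product of the supports of $e_i$ and $f_j$. Define $M'_{ij}$ likewise with $f'_j$. At $\CC=\frac12(e_i+f_i)(e_i+f_i)^*$, the bias of $\langle e_i,\hC_ff_i\rangle$ makes the risk at least $|M_{ii}-1|/2$. We may therefore assume that $\Tr M\ge r/2$.

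Take $\LL$ and $v$ as in Proposition \ref{prop:lower}. Let $x\sim\mathcal N(0,\LL+\gamma)$ and $g,g'\sim\mathcal N(0,I)$ be independent, and put $y=\frac12g+\sqrt\gamma g'$ and $y'=\frac12\LL g$. This defines $\CC\in\F_\infty$. For a unit vector $a\in\mathbb R^\Lambda$ let $z=\sum_j(a_jf'_j-(\LL a)_jf_j)$. Then $\langle z,\Sigma z\rangle\lesssim\gamma$, $\langle v,\Sigma v\rangle=2\gamma$ and $\langle v,\CC z\rangle=0$.

Set $\zeta=r^{-1/2}M^*x$ and $\zeta'=r^{-1/2}M'^*x$. We have $\langle v,\hC_fz\rangle=\langle a,\bar\rho\rangle$, where $\bar\rho$ is the average of $N$ independent copies of the centered vector
\[
\rho_j=\sum_k\LL_{jk}\Big(\tfrac12(\zeta'_j-\zeta_k)g_k-\sqrt\gamma\,\zeta_kg_k'\Big).
\]
So the loss is $\gtrsim s\|\bar\rho\|$. For neighbors $j,k$ we have $(\zeta_j-\zeta_k)^2\le2(\zeta'_j-\zeta_j)^2+2(\zeta'_j-\zeta_k)^2$. Together with Cauchy--Schwarz, this gives
\[
\E\|\rho\|^2\gtrsim\E\langle\zeta,(\LL+\gamma)\zeta\rangle=\frac1r\big\|(\LL+\gamma)^{1/2}M(\LL+\gamma)^{1/2}\big\|_\HS^2\ge\frac{(\Tr M)^2}{rs^2\Tr(1+s\LL)^{-2}} .
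\]
Counting frequencies as before, $\Tr(1+s\LL)^{-2}\lesssim1+rs^{-2}\sum_\tau\tau^{d-4}\lesssim r/\tau_d$, where $\tau$ runs dyadically from $s^{-1/2}$ to $2\pi$. Hence $s^2\E\|\bar\rho\|^2\gtrsim\tau_d/N$. Finally, $\bar\rho$ is a quadratic polynomial in Gaussian variables, so $\E\|\bar\rho\|\gtrsim(\E\|\bar\rho\|^2)^{1/2}$ by hypercontractivity.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that the cost of learning a banded prior for accurate observations is a capacity, and that tapering cannot in general attain it when $d\ge3$. The following questions remain.
\begin{enumerate}
\item We do not know whether the factor $\log^4(hs)$ can be removed from the hypothesis of Theorem \ref{thm:upper}.
\item Theorem \ref{thm:upperpoly} has a logarithmic gap. It also leaves out $2<\alpha\le d/2$, which occurs only for $d\ge5$.
\item Our estimators use the parameters of the class. Adaptation, non-Gaussian data, and the dependent ensembles produced by cycling a filter are not treated.
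\end{enumerate}

\appendix
\section{Proofs of results in Section \ref{sec:finite}}\label{app:A}

\subsection{Auxiliary results}
We use three known facts. Throughout, $t\ge1$.

\smallskip\noindent\textbf{(F1)} \cite[Corollary 2]{kl}. Suppose that a Gaussian covariance has norm $\lesssim1$ and trace $\lesssim a$, and that $N\gtrsim a+t$. Then the sample covariance has error $\lesssim\sqrt{(a+t)/N}$ in operator norm, both with probability $1-e^{-t}$ and in $L^t$.

The functional $\df$ is subadditive, and $\CC_A$ has the same nonzero eigenvalues as $\sum_{i\in A}\CC^{1/2}\one_i\CC^{1/2}$. Hence $\df(\CC_A)\le h|A|$, where $|A|$ is the number of cells. After whitening, (F1) bounds $\|\hC_A-\CC_A\|_{\CC_A+\gamma}$ with $a=h|A|$.

\smallskip\noindent\textbf{(F2)} Let $X=\sum_ag_aA_a$, with independent standard Gaussian $g_a$, have at most $p\ge2$ rows and columns. Put $\sigma(X)^2=\|\sum A_aA_a^*\|\vee\|\sum A_a^*A_a\|$ and $v(X)=\sup_{\|c\|=1}\|\sum c_aA_a\|_\HS$. Then
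\[
\|X\|_{L^t}\lesssim\sigma(X)\sqrt{t+\log p},\qquad\|X\|_{L^t}\lesssim\sigma(X)+v(X)\big(\log^{3/2}p+\sqrt t\big).
\]
These follow by Gaussian concentration from the bound $\E\|X\|\lesssim\sigma\sqrt{\log p}$ of \cite[Theorem 4.1.1]{tropp} and the bound $\E\|X\|\lesssim\sigma+\sqrt{\sigma v}\log^{3/4}p$ of \cite[Section 2.1]{bbh}.

\smallskip\noindent\textbf{(F3)} For independent copies $y_n,y_n'$ of a centered Gaussian vector and a linear map $\mathcal T$ on operators,
\[
\Big\|\mathcal T\sum_n(y_ny_n^*-\E y_ny_n^*)\Big\|_{L^t}\le2\Big\|\mathcal T\sum_ny_ny_n'^*\Big\|_{L^t}.
\]
This follows from Jensen's inequality and the rotation $(y\pm y')/\sqrt2$, as in \cite[Lemma 3.2]{lv}. By Jensen's inequality again, the right side does not decrease if the covariance of $y$ or of $y'$ is increased.

\smallskip
For finitely supported $\phi:\Z^d\to\mathbb R$ define
\[
\phi_z=\phi(\cdot-z),\qquad\delta_\phi(e)=\|\phi_e-\phi\|_2^2,\qquad\mathcal E(\phi)=\|\phi\|_2^2+s\max_{|e|=1}\delta_\phi(e).
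\]
The next lemma is a form of the IMS localization formula \cite{cfks}.

\begin{lemma}\label{lem:ims}
The $(i,j)$ block of $\sum_z\phi_zS\phi_z$ is that of $S$ multiplied by $\|\phi\|_2^2-\frac12\delta_\phi(i-j)$. If $S\succ0$ is local with condition number $\lesssim s$, then $\sum_z\phi_zS\phi_z\lesssim\mathcal E(\phi)S$.
\end{lemma}

\begin{proof}
The first claim follows by expanding the square in $\delta_\phi$. A local $S$ has $3^d$ block diagonals, each of norm at most $\|S\|$, and $\|S\|I\lesssim sS$.
\end{proof}

\begin{lemma}\label{lem:pca}
Suppose that $\df(\CC_A)\le h'$ and $\|\hC_A-\CC_A\|_{\CC_A+\gamma}\le1/2$. Let $P_A$ project onto the eigenvectors of $\hC_A$ with eigenvalue above $2\gamma$, and put $K_A=(\one_A-P_A)\CC(\one_A-P_A)/(6\gamma)$. Then $\rank P_A\le2h'$, $\|K_A\|\le1$ and $\Tr K_A\le h'$.
\end{lemma}

\begin{proof}
The quadratic form of $\CC_A$ exceeds $\gamma$ on unit vectors in the range of $P_A$, and is at most $5\gamma$ on unit vectors in its complement. Let $\mu_k$ be the eigenvalues of $\CC_A$. By the min-max principle, $\rank P_A\le\#\{k:\mu_k>\gamma\}\le2h'$. Also, the $k$-th eigenvalue of $K_A$ is at most $(\mu_k\wedge5\gamma)/(6\gamma)\le\mu_k/(\mu_k+\gamma)$.
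\end{proof}

\subsection{Finite-range covariance operators: Variance of least squares}
Let $\Pi_S$ be the Hilbert--Schmidt orthogonal projection onto
\[
\mathcal V_S=\{S^{-1/2}\Delta S^{-1/2}:\Delta\text{ local and Hilbert--Schmidt}\}.
\]
We do not require $\Delta$ to be self-adjoint. The space $\mathcal V_S$ is closed under adjoints, so $\Pi_S$ preserves self-adjointness.

\begin{proposition}\label{prop:var}
Let $\bigoplus_{i\in\Z^d}H_i$ be finite-dimensional with $\dim H_i\le4h$. Let $S\succ0$ be a local operator on it with condition number $\lesssim s$. Then every orthonormal basis $(E_a)$ of $\mathcal V_S$ satisfies
\[
\sum_aE_aE_a^*=\sum_aE_a^*E_a\lesssim h\cp(s)\,I .
\]
\end{proposition}

\begin{proof}
The sums do not depend on the basis, and $(E_a^*)$ is also a basis, so they are equal. Let $W$ have independent standard Gaussian entries, and let $\mathcal T$ be a linear map that is the identity on $\mathcal V_S$. Then $\mathcal TW=\Pi_SW+\mathcal T(W-\Pi_SW)$ is a sum of independent centered terms. Therefore
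\begin{equation}\label{eq:gm}
\sum_aE_aE_a^*=\E(\Pi_SW)(\Pi_SW)^*\preceq\E(\mathcal TW)(\mathcal TW)^* .
\end{equation}
Write $\tilde\phi=S^{-1/2}\phi S^{1/2}$. Lemma \ref{lem:ims} says that $\sum_z\tilde\phi_z\tilde\phi_z^*\lesssim\mathcal E(\phi)I$.

\textbf{Boxes.} Fix an integer $\ell\ge2$. Let $\Gamma$ consist of the sites with a coordinate divisible by $\ell$. Its complement is a union of boxes $B$ of side $\ell-1$. Let $B^+$ be the set of sites within distance one of $B$, and let $F_B$ project orthogonally onto $S^{1/2}H_B$. Since $S$ is local, the $F_B$ are mutually orthogonal. Put $F=I-\sum_BF_B$.

Let $\phi=1$ on $[-\ell,\ell]^d$, and put $\phi_B=|B|^{-1}\sum_{z\in B}\phi_z$. For $X\in\mathcal V_S$, the range of $XF_B$ lies in $S^{-1/2}H_{B^+}$. Hence $\tilde\phi_BXF_B=XF_B$.

\textbf{Interfaces.} Let $\psi$ be a tent function supported in $[-\ell,\ell]^d$ with $\sum_i\psi(i)=1$, so that $\mathcal E(\psi)\lesssim\ell^{-d}(1+s/\ell^2)$. Let $R_z$ project orthogonally onto $FS^{-1/2}H_{A_z}$, where $A_z=z+[-\ell-1,\ell+1]^d$. For $X\in\mathcal V_S$, the adjoint of $\tilde\psi_zXF$ has its range in this space. Hence $\tilde\psi_zXR_z=\tilde\psi_zXF$.

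We claim that $\rank R_z\lesssim h\ell^{d-1}$. Given $b\in H_B$, choose $a\in H_B$ with $\one_BSa=b$. Since $FS^{1/2}a=0$, we have $FS^{-1/2}b=FS^{-1/2}(b-Sa)$. The vector $b-Sa$ is supported in $B^+\setminus B\subset\Gamma$. So the range of $R_z$ lies in the image under $FS^{-1/2}$ of the vectors supported on $\Gamma\cap(z+[-2\ell,2\ell]^d)$, which proves the claim.

\textbf{Variance.} By the two preceding steps, the map
\[
\mathcal TX=\sum_B\tilde\phi_BXF_B+\sum_z\tilde\psi_zXR_z
\]
is the identity on $\mathcal V_S$. Since $\E WMW^*=(\Tr M)I$ and $F_BR_z=0$,
\[
\E(\mathcal TW)(\mathcal TW)^*=\sum_B(\Tr F_B)\,\tilde\phi_B\tilde\phi_B^*+\sum_{z,z'}\Tr(R_zR_{z'})\,\tilde\psi_z\tilde\psi_{z'}^* .
\]
By convexity, the first sum is at most $4h\sum_z\tilde\phi_z\tilde\phi_z^*\lesssim h\mathcal E(\phi)$. In the second sum, $\tilde\psi_z\tilde\psi_{z'}^*=S^{-1/2}\psi_zS\psi_{z'}S^{-1/2}$ vanishes unless $|z-z'|\le2\ell+1$. That sum is thus $\lesssim\ell^d\cdot h\ell^{d-1}\mathcal E(\psi)$. By \eqref{eq:gm},
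\[
\sum_aE_aE_a^*\lesssim h\big(\mathcal E(\phi)+\ell^{d-1}+s\ell^{d-3}\big).
\]
If $d\ne2$, let $\phi$ decrease linearly to zero at distance $2\ell$, so that $\mathcal E(\phi)\lesssim\ell^d+s\ell^{d-2}$. Take $\ell=\lceil\sqrt s\rceil$ for $d=1$ and $\ell=2$ for $d\ge3$. If $d=2$, take $\ell=\lceil s^{1/4}\rceil$ and $\phi(i)=1\wedge(2-\log_\ell|i|)_+$. Then $\mathcal E(\phi)\lesssim\ell^2+\ell^4/\log^2\ell+s/\log\ell\lesssim s/\log s$, and the other terms are $O(s^{3/4})$.
\end{proof}

The next lemma passes from the variance to the norm. It iterates (F2), a technique developed for general matrix chaoses in \cite{blnh}.

\begin{lemma}\label{lem:chaos}
Let $\Pi$ project orthogonally onto a subspace of $\mathbb R^{p\times p}$ with orthonormal basis $(E_a)$. Suppose that $\sum E_aE_a^*=\sum E_a^*E_a\lesssim wI$, where $w\ge2$ and $\log p\lesssim\log w$. Let $G,G'$ be independent standard Gaussian $p\times N$ matrices. If $N\ge w+t\log^3w$, then
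\[
\|\Pi(GG'^*)\|_{L^t}\lesssim\sqrt{N(w+t)} .
\]
\end{lemma}

\begin{proof}
Let $g'_n$ be the columns of $G'$ and $(e_i)$ the standard basis. Given $G'$, the matrix $X=\Pi(GG'^*)$ is Gaussian with coefficients $\Pi(e_ig_n'^*)$. Both $\sigma(X)$ and $v(X)$ are norms of Gaussian matrices in $G'$.

Let $\mathcal B$ be the block row $[\Pi(e_ig_n'^*)]_{i,n}$. Then $\E\mathcal B\mathcal B^*=N\sum E_aE_a^*\lesssim Nw$. The block matrix with $(j,i)$ block $\Pi(e_ie_j^*)$ is $\sum_aE_a^*\otimes E_a$, which has norm $\lesssim w$ by Cauchy--Schwarz. Hence, for $y=(y_{in})$,
\[
\E\|\mathcal By\|^2=\sum_{n,j}\Big\|\sum_i\Pi(e_ie_j^*)y_{in}\Big\|^2\lesssim w^2\|y\|^2 .
\]
Also $\|\mathcal B\|_\HS^2=\sum_a\|E_aG'\|_\HS^2\lesssim w\|G'\|_\HS^2$, so $v(\mathcal B)\lesssim\sqrt w$. By (F2),
\[
\|\mathcal B\|_{L^t}\lesssim\sqrt{Nw}+w+\sqrt w\big(\log^{3/2}N+\sqrt t\big)\lesssim\sqrt{Nw}.
\]
The same argument applies to the row of transposed blocks. Thus $\|\sigma(X)\|_{L^t}\lesssim\sqrt{Nw}$.

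Next, $v(X)$ is the norm of the map $\mathcal A:M\mapsto\Pi(MG'^*)$ between Hilbert--Schmidt spaces. We have $\E\|\mathcal AM\|_\HS^2=\sum_a\|E_a^*M\|_\HS^2\lesssim w\|M\|_\HS^2$ and $\E\mathcal A\mathcal A^*=N\Pi$. Also $\|\mathcal A\|_\HS=\|\mathcal B\|_\HS$, so $v(\mathcal A)\lesssim\sqrt w$. The function $\|\mathcal A\|$ is $1$-Lipschitz in $G'$. Applying (F2) to its mean, followed by Gaussian concentration, gives
\[
\|v(X)\|_{L^t}\lesssim\sqrt N+\sqrt w\log^{3/2}N+\sqrt t\lesssim\sqrt N+\sqrt w\log^{3/2}w .
\]
Finally, (F2) applied conditionally on $G'$ yields
\[
\|X\|_{L^t}\lesssim\sqrt{Nw}+\big(\sqrt N+\sqrt w\log^{3/2}w\big)\big(\log^{3/2}w+\sqrt t\big).
\]
The claim follows from $\log^6w\lesssim w\le N$ and $t\log^3w\le N$.
\end{proof}

\subsection{Finite-range covariance operators: Upper bound}
In this subsection $\CC\in\F_\infty$, $w=h\cp(s)$ and $L=\log(hs)$. Note that $h\sqrt s\lesssim w\lesssim hs$.

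\begin{proposition}\label{prop:local}
Let $A\subset\Lambda$ be a box with sides $O(\sqrt s)$. There are a constant $c_1$ and a local self-adjoint estimator $\tC_A$ on $H_A$, with $\|\tC_A\|\le2$, such that the following holds. For every $t\ge1$ with $N\ge c_1(w+L^4t)$, with probability at least $1-e^{-t}$,
\[
\|\tC_A-\CC_A\|_{\CC_A+\gamma}\lesssim\sqrt{(w+t)/N}.
\]
\end{proposition}

\begin{proof}
We work on $H_A$ and drop the subscript. Run \eqref{eq:gls} with a first batch of size $\asymp N$ and further batches of sizes $N_j\asymp N(J^{-1}+2^{(j-J)/4})$. Return $\tC_J$ if its norm is at most two, and zero otherwise. Put $t'=t+\log(J+2)\ge2$ and $w_j=2^{(j-J)/4}w$.

By (F1), Lemma \ref{lem:pca} applies to every cell, except with probability $e^{-t'}$. Condition on this event. Since $P^\perp\CC P^\perp$ is positive and local,
\begin{equation}\label{eq:resid}
P^\perp\CC P^\perp\preceq3^d\cdot6\gamma\bigoplus_iK_i\lesssim\gamma I.
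\end{equation}
Thus $T_j:=P\CC P+\gamma_j\asymp\CC+\gamma_j$. We prove by induction that $\frac12T_j\preceq S_j\preceq\frac32T_j$. This holds for $j=0$.

Assume it at stage $j$, condition on the earlier batches, and write $S=S_j$. This operator is local, commutes with $P$, equals $\gamma_j$ on the range of $P^\perp$, and has condition number $\lesssim2^j$. With $y_n=S^{-1/2}u_n$,
\[
S^{-1/2}(\tC_j-\CC)S^{-1/2}=\frac1{N_j}\Pi_S\sum_n(y_ny_n^*-\E y_ny_n^*).
\]
By \eqref{eq:resid} and $\CC\preceq2P\CC P+2P^\perp\CC P^\perp$, the covariance of $y_n$ is $\lesssim M:=P+\bigoplus_iK_i$.

\textbf{Reduction to finite dimension.} Consider any operator $P+\bigoplus_iM_i$, where $M_i$ is self-adjoint on $P^\perp H_{\{i\}}$. It is cell-diagonal and commutes with $S$. Left and right multiplication by it are therefore self-adjoint maps that preserve $\mathcal V_S$, so they commute with $\Pi_S$. By (F3), it remains to bound
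\[
\big\|M^{1/2}\,\Pi_S(GG'^*)\,M'^{1/2}\big\|_{L^{t'}},\qquad M'=M.
\]
Here, by approximation, we may take the $K_i$ of finite rank and $G,G'$ standard Gaussian on the range of $M$.

Since $\|M^{1/2}ZM'^{1/2}\|^2=\|M'^{1/2}Z^*MZM'^{1/2}\|$, the $t'$-th power of this quantity is convex in the eigenvalues of the $K_i$ in $M$. It is likewise convex in those in $M'$. For each $i$, these eigenvalues lie in $[0,1]$ and sum to at most $h$. Passing to extreme points, we may replace each $K_i$ by a projection of rank at most $h$, separately on the two sides. The sum of the resulting ranges of $M$ and $M'$ is invariant under $S$ and has dimension at most $4h$ on each cell.

\textbf{Induction step.} On this space, Proposition \ref{prop:var} gives the variance bound $h\cp(2^{j+1})\lesssim w_j$. The dimension is $O(hs^{d/2})$, and its logarithm is $\lesssim L\asymp\log w_j$. For large $c_1$, the size $N_j$ exceeds any given multiple of $w_j+L^3t'$. By Lemma \ref{lem:chaos} and Markov's inequality, except with probability $e^{-t'}$,
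\[
\eta_j:=\|\tC_j-\CC\|_{S_j}\lesssim\sqrt{(w_j+t')/N_j}\qquad\text{and}\qquad\eta_j\le1/6 .
\]
Then $\pm(S_{j+1}-T_{j+1})\preceq\eta_jS_j\preceq\frac12T_{j+1}$, which closes the induction. At the last stage, $S_J\asymp\Sigma$, $N_J\asymp N$ and $\|\tC_J\|\le2$. The total failure probability is at most $(J+2)e^{-t'}=e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The zero estimator and, by (F1), the sample covariance give the bound $1\wedge\sqrt{hr/N}$. It remains to prove the bound $\sqrt{(w+\log r)/N}$ when $N\ge2c_1w$.

Choose a tent function $\chi$ on a cube of side $O(\sqrt s)$ with $\|\chi\|_2=1$ and $\delta_\chi(e)\le\gamma$ for $|e|=1$. Let $A_z$ be the intersection of $\Lambda$ with the translate of this cube by $z$. Define $\tC$ by dividing the $(i,j)$ block of $\sum_z\chi_z\tC_{A_z}\chi_z$ by $1-\frac12\delta_\chi(i-j)$, for $|i-j|\le1$. By Lemma \ref{lem:ims}, the same operation applied to the $\CC_{A_z}$ returns $\CC$.

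Let $\eta=\max_z\|\tC_{A_z}-\CC_{A_z}\|_{\CC_{A_z}+\gamma}$ and $E=\sum_z\chi_z(\tC_{A_z}-\CC_{A_z})\chi_z$. Lemma \ref{lem:ims} gives $\pm E\preceq\eta\sum_z\chi_z\Sigma\chi_z\lesssim\eta\Sigma$. The division changes the local operator $E$ by an operator of norm $\lesssim\gamma\|E\|\lesssim\gamma\eta$. Hence $\|\tC-\CC\|_\Sigma\lesssim\eta$.

There are at most $r^2$ distinct boxes $A_z$, and always $\eta\le3s$. Proposition \ref{prop:local} applies for $t\le t_*=N/(2c_1L^4)$, and $t_*\ge4\log r$ if $c_0$ is large. A union bound and integration of the tail give
\[
\E\eta\lesssim\sqrt{(w+\log r)/N}+se^{-t_*/2}.
\]
Since $hs\lesssim N^2$, we have $t_*\gtrsim N/\log^4N$, and the last term is $O(N^{-1/2})$.
\end{proof}

\section{Proofs of results in Section \ref{sec:poly}}\label{app:B}

We will use the Schur test in the following form: an operator whose kernel is bounded in modulus by $|k(x,y)|\one\{\dist(x,y)>m\}$ has norm at most $m^{-\alpha}$. Estimators are symmetrized at the end of each step, which does not increase the loss.

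\begin{proof}[Proof of Theorem \ref{thm:upperpoly}]
The bound $1\wedge\sqrt{hr/N}$ holds as before. Put
\[
L=\log(rsN),\qquad\varepsilon(m)=sm^{-\alpha}+\sqrt{h\cp(m,s)/N}.
\]
If $\varepsilon_*\le1$, the first $m$ at which the second summand dominates satisfies $m\ge2$ and $\varepsilon(m)\lesssim\varepsilon_*$. So it suffices to prove $\RR_\alpha\lesssim L^3\varepsilon(m)$ for each $m$. For $d=1$ we may assume $m\ge\sqrt s$. We may also assume that $L^3\varepsilon(m)$ is below a small constant. With $h'=hm^d$ and $\omega=L+s/m^2$, we then have
\[
m^{-\alpha}\le\gamma,\qquad N\ge L^6h',\qquad h'\omega\lesssim Lh\cp(m,s).
\]

\textbf{Partition of unity.} Tile $\Z^d$ by cubes $b$ of side $m$, called blocks. Let $\psi$ be a tent function on $[-m,m]^d$ with sum one, and put $\Psi_b=\sum_{z\in b}\psi_z$. These functions sum to one and have bounded overlap. We keep only the $O(r)$ of them that do not vanish on $\Lambda$.

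We have $\|\psi\|_2^2\lesssim m^{-d}$ and $\delta_\psi(e)\lesssim m^{-d}(1\wedge|e|^2/m^2)$. Apply the identity in Lemma \ref{lem:ims}, using $\|\CC\|\le1$ at distance one and the Schur test on dyadic shells beyond. For every $\gamma'\ge\gamma$ and $\Sigma'=\CC+\gamma'$, this gives
\begin{equation}\label{eq:leak}
\sum_b\Psi_b\Sigma'\Psi_b\preceq m^d\sum_z\psi_z\Sigma'\psi_z\lesssim\Sigma'+m^{-2}+m^{-\alpha}\log(2m)\lesssim\omega\Sigma' .
\end{equation}

\textbf{The case $\alpha\le2$.} Here $\omega\lesssim L$. Let $\Phi_b$ be the sum of the $O(1)$ functions $\Psi_{b'}$ whose supports come within distance $m$ of that of $\Psi_b$. Take $\tC=\sum_b\Psi_b\hC\Phi_b$. This is a taper with values in $[0,1]$ that equals one up to distance $m$, so its bias in $\|\cdot\|_\Sigma$ is at most $sm^{-\alpha}$. Let $\eta$ be the maximum of $\|\hC_A-\CC_A\|_{\CC_A+\gamma}$ over the supports $A$ of the $\Phi_b$. Cauchy--Schwarz and \eqref{eq:leak} give $\|\tC-\E\tC\|_\Sigma\lesssim\omega\eta$, and (F1) gives $\E\eta\lesssim\sqrt{(h'+L)/N}$. This settles the case. From now on $\alpha>d/2$.

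\textbf{Reduction to one stage.} Split the data into $J+2$ batches of size $N'\gtrsim N/L$, and put $t=3L$. With the first batch, apply Lemma \ref{lem:pca} to each block; this fails with probability at most $e^{-t}$. Let $P=\bigoplus_bP_b$. Cauchy--Schwarz for adjacent blocks and the Schur test for the others give $P^\perp\CC P^\perp\lesssim\gamma$.

We follow the induction in Proposition \ref{prop:local}, with $S_{j+1}=P\tC_jP+\gamma_{j+1}$. At stage $j$ we are given $S\asymp\CC+\gamma_j$ that commutes with $P$ and equals $\gamma_j$ on the range of $P^\perp$. Put $X=S^{-1/2}\CC S^{-1/2}$ and $Y=S^{-1/2}\hC^{(j)}S^{-1/2}$. It suffices to construct $\widetilde X$ from $Y$ with
\begin{equation}\label{eq:stage}
\|\widetilde X-X\|_{L^t}\lesssim L^3\varepsilon(m),
\end{equation}
and to set $\tC_j=S^{1/2}\widetilde XS^{1/2}$. Indeed, all stages then succeed except with probability $(J+2)e^{-t}$. After the final truncation the loss is at most $3s$, so failures contribute $O(1/N)$.

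We estimate $P^\perp XP^\perp$ by the part of $P^\perp YP^\perp$ between equal or adjacent blocks. The bias is at most $sm^{-\alpha}$. The fluctuation is at most $3^d$ times the largest error on a pair of blocks, which is $\lesssim\sqrt{(h'+L)/N'}$ in $L^t$ by (F1) and Lemma \ref{lem:pca}. By symmetry, only $PX$ remains to be estimated.

\textbf{Control variates.} Let $A_{b,k}$ be the set of sites within distance $2^km$ of the support of $\Psi_b$. Let $A_b$ be the union of the blocks that meet $A_{b,0}$. Fix $\beta\in(d,2\alpha)$ and define
\[
\pi_b=\sum_{k\ge0}2^{-k\beta}\one_{A_{b,k+1}},\qquad\Omega_b=PS^{-1/2}\pi_bS^{-1/2}P .
\]
Since $\beta>d$, we have $\sum_b\pi_b\lesssim1$. Also $\pi_b\gtrsim q^{-\beta}$ on $\Lambda$, so $\Omega_b$ has condition number $\lesssim sq^\beta$ on the range of $P$. Round its nonzero eigenvalues down to powers of two. The resulting operator $\Omega_b^\flat$ has $O(L)$ distinct eigenvalues.

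Let $R_b'$ project onto the smallest $\Omega_b^\flat$-invariant subspace containing $S^{-1/2}PH_{A_b}$. Then $\rank R'_b\lesssim Lh'$. Since $R_b'$ commutes with $\Omega_b^\flat$,
\begin{equation}\label{eq:stable}
(P-R_b')\Omega_b(P-R_b')\preceq2\Omega_b .
\end{equation}
Put $R_b=R_b'+\one_{A_b}P^\perp$ and $\tilde\Psi_b=S^{-1/2}\Psi_bS^{1/2}$. Our preliminary estimator of $PX$ is
\[
T=P\sum_b\tilde\Psi_bYR_b .
\]

\textbf{Bias.} For a unit vector $y$ let $x_b=S^{-1/2}(I-R_b)y$. Then $(PX-\E T)y=PS^{-1/2}\sum_b\Psi_b\CC x_b$. The range of $R_b$ contains $S^{-1/2}H_{A_b}$, so $x_b$ vanishes on $A_b$. The Schur test and $\beta<2\alpha$ give
\[
\|\Psi_b\CC x_b\|\le\sum_{k\ge0}(2^km)^{-\alpha}\|\one_{A_{b,k+1}}x_b\|\lesssim m^{-\alpha}\langle x_b,\pi_bx_b\rangle^{1/2}.
\]
Splitting $x_b$ along $P$ and $P^\perp$ and using \eqref{eq:stable},
\[
\sum_b\langle x_b,\pi_bx_b\rangle\lesssim\sum_b\langle y,\Omega_by\rangle+s\sum_b\langle P^\perp y,\pi_bP^\perp y\rangle\lesssim s .
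\]
The $\Psi_b$ have bounded overlap and $\|S^{-1/2}\|\lesssim\sqrt s$. Hence $\|PX-\E T\|\lesssim sm^{-\alpha}$.

\textbf{Variance.} The vector $(\Psi_bu)_b$ has covariance $\lesssim\bigoplus_b\Psi_bS\Psi_b$. To see this, use Cauchy--Schwarz for pairs of supports within distance $m$, and use the Schur test with $m^{-\alpha}\le\gamma$ for the other pairs. By (F3), for any fixed projections $E,F$ we obtain
\[
\|E(T-\E T)F\|_{L^t}\lesssim\|EZF\|_{L^t},\qquad Z=\frac1{\sqrt{N'}}\sum_bP\tilde\Psi_bW_bM_b^{1/2}.
\]
Here $M_b=R_bY'R_b$ for an independent copy $Y'$ of $Y$, and the $W_b$ are independent standard Gaussian matrices. Given $Y'$, the operator $Z$ acts between spaces of dimension $O(rN)$.

The operator $R_bXR_b$ has norm $\lesssim1$ and trace $\lesssim Lh'$. By (F1) and Gaussian concentration, $\rho=\max_b\big(\|M_b\|+\Tr M_b/(Lh')\big)$ satisfies $\|\rho\|_{L^t}\lesssim1$. Let $\Xi_b=P\tilde\Psi_b\tilde\Psi_b^*P$. By \eqref{eq:leak}, $\sum_b\Xi_b\lesssim\omega$. Since $P\tilde\Psi_b=S^{-1/2}P\Psi_bS^{1/2}$ has rank $O(h')$, also $\Tr\Xi_b\lesssim h'\omega$. Conditionally on $Y'$,
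\begin{align}
N'\,\E(EZF)(EZF)^*&=\sum_b\Tr(FM_b)\,E\Xi_bE\lesssim\rho Lh'\omega,\notag\\
N'\,\E(EZF)^*(EZF)&\preceq\rho\sum_b\Tr(E\Xi_b)\,FR_bF.\label{eq:col}
\end{align}
Call a pair $(E,F)$ with $E\preceq P$ \emph{good} if the sum in \eqref{eq:col} is $\lesssim Lh'\omega$. For a good pair, the first bound in (F2) and the bias estimate give
\begin{equation}\label{eq:good}
\|E(T-X)F\|_{L^t}\lesssim sm^{-\alpha}+\sqrt{L^2h'\omega/N'}\lesssim L^2\varepsilon(m).
\end{equation}
The pair $(P,P^\perp)$ is good because the $A_b$ have bounded overlap. So $TP^\perp$ estimates $PXP^\perp$ to the required accuracy.

\textbf{Combining $T$ with its adjoint.} Start from $P^{(0)}=P$. Given $P^{(k)}\neq 0$, let
\[
\Theta_k=\sum_b\Tr(P^{(k)}\Xi_b)\,P^{(k)}R_b'P^{(k)},\qquad\text{so that}\quad\Tr\Theta_k\lesssim Lh'\omega\rank P^{(k)} .
\]
Let $P^{(k+1)}$ project onto the top $\lfloor\frac12\rank P^{(k)}\rfloor$ eigenvectors of $\Theta_k$ within the range of $P^{(k)}$, and put $F_k=P^{(k)}-P^{(k+1)}$. The remaining eigenvalues are $\lesssim Lh'\omega$, so $(P^{(k)},F_k)$ is good. These projections depend only on $S$ and $P$, and they reach zero after $O(L)$ steps. By telescoping,
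\[
PXP=\sum_k\big(P^{(k)}XF_k+(P^{(k+1)}XF_k)^*\big).
\]
We estimate $PXP$ by replacing $X$ with $T$ on the right. Since $P^{(k+1)}\preceq P^{(k)}$, each of the $O(L)$ terms obeys \eqref{eq:good}. This proves \eqref{eq:stage} and the theorem.
\end{proof}

\end{document}
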